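# Stable Roommates by Best Response with Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rule behind the Gale-Shapley algorithm can be stated without genders: every agent makes offers to all those it likes at least as much as its best current offer. We show that this rule also solves the stable roommates problem if it is applied with suitable random delays. The schedule of delays is independent of the instance and uses only private coins and a common round counter. From any initial state, it reaches a stable matching, whenever one exists, in $O(m\log m)$ expected synchronous rounds, where $m$ is the number of acceptable pairs. For this rule the bound is optimal up to the logarithmic factor, even on marriage instances. If no stable matching exists, the process reaches a stable partition within the same bound. The convergence theorem extends to non-bipartite many-to-many markets with substitutable and size-monotone choice functions. Without a clock, activating one uniformly random agent at a time solves every solvable instance with $n$ roommates in $O(n^2m)$ expected activations.

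## 1 Introduction

Gale and Shapley [9] solved the stable marriage problem by an algorithm (the GS algorithm) in which agents merely react to proposals and rejections. The algorithm of Irving [10] for the stable roommates problem does more: it searches the whole market for cycles, called rotations, and eliminates them. Iwama and Miyazaki [11] recall the long-standing wish for a roommate algorithm as simple as the GS algorithm. Following Dean and Munshi [4], they double a roommate instance $I$ into a marriage instance $\widehat I$, and eliminate rotations of $\widehat I$ until the two copies of each agent agree. Their algorithm still has to find the rotations. (Their second theme, the structural distance between the two problems, is also studied by Cheng and Rosenbaum [3].)

This paper shows that nobody has to find them. Let every agent make offers to all those it likes at least as much as its best current offer. We call this the *best response*. It is essentially the fixed-point map of Adachi [2]. In a marriage instance where initially the women offer to everyone and the men to no one, it reproduces the GS algorithm. In general, simultaneous best responses can cycle forever. We prove that this is only a matter of timing.

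Our main result (Theorem 9) is a schedule of random delays under which best responses converge from any state in $O(m\log m)$ expected rounds, provided that a stable matching exists. The agents share a round counter. They need no identifiers and no knowledge of the size of the market, and they send nothing but offers and withdrawals. No schedule can guarantee fewer than $m$ rounds, even for marriage (Proposition 7). Thus, in worst-case rounds of best response, roommates cost at most a logarithmic factor more than marriage. The theorem holds for all substitutable and size-monotone choice functions, the class to which Fleiner [8] extended Irving's algorithm. For an unsolvable roommate instance, the process reaches a stable partition in the sense of Tan [18]. We also give a polynomial bound for the simplest schedule, which activates one random agent at a time (Theorem 10). These are bounds on the dynamics, and they do not improve on the sequential running time of Irving's algorithm.

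Earlier work on decentralized convergence mostly concerns a different process, which satisfies random blocking pairs. It converges with probability one for marriage [16] and for solvable roommate instances [5], but it can take exponential time [1]. Self-stabilizing protocols with additional variables are known for marriage [12]. Subramanian [17] and Feder [6] represent stable matchings as fixed points of a map that does not expand Hamming distance. The best response does expand it, since one withdrawal can trigger a whole list of new offers. We have found no published polynomial bound for best responses in the roommate setting.

Three known ideas enter our proof. Holding one offer fixed acts like the breakmarriage operation of McVitie and Wilson [14]. The analysis maintains a path as in the second phase of Irving's algorithm. The lengths of the delays follow the universal sequence of Luby, Sinclair and Zuckerman [13]. The new point is that a randomly delayed offer in the middle of a longest chain of implications yields progress proportional to the length of that chain, whichever value the offer has.

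Sec. 2 gives the definitions. Sec. 3 shows that certain stable matchings of $\widehat I$ act as traps for the dynamics, and studies their structure. Sec. 4 begins with two examples and then proves the convergence theorems.

## 2 Preliminaries

### 2.1 Problem Definitions

A *market* is a simple graph with $n$ agents and $m\ge2$ edges, together with a *choice function* $C_u$ for each agent $u$. For a set $A\subseteq N(u)$ of neighbors, $C_u(A)\subseteq A$ is the set of partners that $u$ chooses from $A$. We assume throughout that, for $A\subseteq A'$,

- $C_u(A')\cap A\subseteq C_u(A)$ (*substitutability*), and
- $|C_u(A)|\le |C_u(A')|$ (*size monotonicity*).

In a *roommate instance*, each $u$ has a strict order on $N(u)$, and $C_u(A)$ consists of the best member of $A$, if any. A *marriage instance* is a bipartite roommate instance. Let $K=\max\{1,\sum_u|C_u(N(u))|\}$. Then $K\le 2m$, and $K\le n$ for roommates.

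We write $A+v$ and $A-v$ for adding and removing one element. The agents that $u$ *wants* when it has $A$ available are
$$W_u(A)=\{v\in N(u): v\in C_u(A+v)\}.$$
For an edge set $M$, let $M(u)$ be the set of partners of $u$. The set $M$ is a *stable matching* if $C_u(M(u))=M(u)$ for all $u$, and no edge $uv\notin M$ has both $v\in W_u(M(u))$ and $u\in W_v(M(v))$. A market is *solvable* if it has a stable matching.

Clearly $C_u(A)=A\cap W_u(A)$, and $W_u$ reverses inclusion. We also have
$$C_u(A')\subseteq A\subseteq A'\quad\Longrightarrow\quad C_u(A)=C_u(A')\ \text{ and }\ W_u(A)=W_u(A').\tag{1}$$
Indeed, substitutability gives $C_u(A')\subseteq C_u(A)$, and size monotonicity gives equality. Substitutability also gives $C_u(A'+v)\subseteq C_u(A')+v\subseteq A+v$, so the same argument applies to $A+v$ and $A'+v$.

### 2.2 Offers and Best Responses

Each edge $uv$ has two *arcs*, $(u,v)$ and $(v,u)$. The reverse of an arc $e$ is $e^r$, and $X^r=\{e^r:e\in X\}$. A *state* is any set $X$ of arcs, where $(u,v)\in X$ means that $u$ offers to $v$. An edge is *mutual* if both of its arcs are in $X$. Let $X(u)=\{v:(v,u)\in X\}$. The best response to $X$ is
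$$F(X)=\{(u,v): v\in W_u(X(u))\}.$$
To *update* a set of arcs means to give them, simultaneously, their values in $F(X)$, and to leave the other arcs unchanged. A *round* is one such update.

The map $F$ reverses inclusion. The set of chosen offers is
$$\mathrm{Ch}(X)=X\cap F(X)^r=\{(v,u):v\in C_u(X(u))\}.$$
By size monotonicity, $X\subseteq X'$ implies $|\mathrm{Ch}(X)|\le|\mathrm{Ch}(X')|$. The next lemma is standard (cf. [2, 7]).

**Lemma 1.** *The mutual edges of a fixed point of $F$ form a stable matching. If the market is solvable, then $F$ has a fixed point.*

*Proof.* Let $F(X)=X$, and let $M$ be the set of mutual edges. Then $M(u)=C_u(X(u))$. By (1), $C_u(M(u))=M(u)$ and $W_u(M(u))=W_u(X(u))$. Hence an edge wanted by both of its ends is mutual, and $M$ is stable.

Conversely, for a stable $M$, let $X=\{(u,v):v\in W_u(M(u))\}$. Then $M(u)\subseteq X(u)$. If $v\in C_u(X(u))$, then $v\in W_u(M(u))$ and $u\in W_v(M(v))$, so $v\in M(u)$. Now (1) gives $W_u(X(u))=W_u(M(u))$, that is, $F(X)=X$. □

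## 3 Traps

### 3.1 Traps and the Doubled Instance

For states $P\subseteq Q$, the *box* $B=[P,Q]$ is the set of states $X$ with $P\subseteq X\subseteq Q$. It is a *trap* if $F$ maps it into itself, or equivalently, if $P\subseteq F(Q)$ and $F(P)\subseteq Q$. No sequence of updates leaves a trap. The set of all states is a trap.

A trap is *tight* if $F(P)=Q$ and $F(Q)=P$. For a roommate instance $I$, read $P$ as the men's offers and $Q$ as the women's offers in $\widehat I$. A tight trap is then a stable matching of $\widehat I$ with nonnegative gaps in the sense of [11], and $P=Q$ is the same-position condition.

Each arc $e$ has two complementary *literals*. The positive literal $+e$ says $e\in X$, and the negative literal $-e$ says $e\notin X$. The complement of $\lambda$ is $\overline\lambda$. The arcs in $Q\setminus P$, and their literals, are *free*. To *impose* a literal on a box means to keep only the states that satisfy it.

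A free literal is *due* in a trap $B$ if $F(X)$ satisfies it for every $X\in B$. Imposing a due literal gives a smaller trap, and a trap is tight exactly when no literal is due. Fix an order of the literals. We write $B^*$ for the tight trap obtained from $B$ by repeatedly imposing the first due literal.

**Lemma 2.** *Let $B=[P,Q]$ be a tight trap.*

*(a) For each $u$, the size $|C_u(A)|$ is the same for all $A$ with $P(u)\subseteq A\subseteq Q(u)$.*

*(b) If $[P',Q']\subseteq B$ is a trap and $e^r\in P'$, then no literal on $e$ is due in $[P',Q']$.*

*Proof.* We have $\mathrm{Ch}(P)=P\cap Q^r=\mathrm{Ch}(Q)^r$. Thus the inequalities $|C_u(P(u))|\le|C_u(Q(u))|$ sum to an equality, which proves (a).

For (b), the trap conditions give $\mathrm{Ch}(P')\subseteq P'\cap Q'^r\subseteq \mathrm{Ch}(Q')^r$. By (a), these three sets are equal. Suppose that $e$ is free in $[P',Q']$. Then $e^r$ belongs to the three sets, so $e\in F(P')$ and $-e$ is not due. The arc $e$ does not belong to them, although $e\in Q'^r$. Hence $e\notin F(Q')$, and $+e$ is not due. □

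A literal $\lambda$ *forces* a literal $\mu$ in $B$ if $F(X)$ satisfies $\mu$ whenever $X\in B$ satisfies $\lambda$. Forcing persists in smaller boxes. In a tight trap, the equalities $F(P)=Q$ and $F(Q)=P$ give the following property.

> (T) If $\lambda$ holds throughout the trap and forces $\mu$, then $\mu$ holds throughout the trap.

In a tight trap, a free literal $-e$ is *exposed* if $e^r\in P$, and a free literal $+e$ is *exposed* if $e^r\in Q$. The arcs of the exposed negative literals lie in $\mathrm{Ch}(Q)$, so there are at most $K$ of them.

**Lemma 3.** *The following hold in a tight trap.*

*(a) If a free literal $\lambda$ forces a free literal $\mu$, then $\lambda$ is exposed, the two have opposite signs, and the arc of $\mu$ starts where the arc of $\lambda$ ends.*

*(b) Each exposed literal $\lambda$ forces exactly one exposed literal, denoted by $\sigma(\lambda)$.*

*(c) If $\sigma(\lambda)$ and $\sigma(\lambda')$ are complementary, then so are $\lambda$ and $\lambda'$.*

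*(d) If $P\ne Q$, then some literal is exposed.*

*Proof.* Let $\lambda=-(v,u)$ be free. The states of the trap that satisfy it form the box $[P,Q-(v,u)]$. Hence the free literals it forces are the literals $+(u,w)$ with
$$w\in W_u(Q(u)-v)\setminus W_u(Q(u)).$$
Since $P=F(Q)$, the literal $\lambda$ is exposed iff $v\in C_u(Q(u))$. If it is not exposed, there is no such $w$, by (1). If it is exposed, the exposed literals that it forces correspond to the members of $C_u(Q(u)-v)\setminus C_u(Q(u))$. The set $C_u(Q(u)-v)$ contains $C_u(Q(u))-v$, and it has one more element by Lemma 2(a). So there is exactly one such member.

Let $\lambda=+(v,u)$ be free. In the same way, the free literals it forces are the literals $-(u,w)$ with
$$w\in W_u(P(u))\setminus W_u(P(u)+v).$$
It is exposed iff $v\in C_u(P(u)+v)$. If it is not exposed, there is no such $w$, by (1). Otherwise the exposed literals that it forces correspond to the members of $C_u(P(u))\setminus C_u(P(u)+v)$. The set $C_u(P(u)+v)$ contains $v$, lies in $C_u(P(u))+v$, and has size $|C_u(P(u))|$. Again there is exactly one such member. This proves (a) and (b).

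Two free literals that are not complementary hold together in some state of the trap, which proves (c). For (d), if no negative literal is exposed, then $C_u(Q(u))\subseteq P(u)$ for all $u$. By (1), $F(P)=F(Q)$, so $P=Q$. □

### 3.2 Rings

The cycles of $\sigma$ play the role of exposed rotations. A cycle that contains two complementary literals is called a *ring*. It corresponds to a rotation that is its own dual.

**Lemma 4.** *Let $R$ be a ring of a tight trap $B=[P,Q]$.*

*(a) $R$ consists of both literals on each arc of a closed trail $e_1,\dots,e_d$, where $d$ is odd, $e_i^r\in P$, and $\sigma(\pm e_i)=\mp e_{i+1}$. No literal outside $R$ is mapped into $R$ by $\sigma$.*

*(b) $R$ is a ring of every tight trap contained in $B$.*

*(c) The market is not solvable.*

*Proof.* (a) Let $\sigma^d(\lambda)=\overline\lambda$ with $\lambda\in R$ and $0<d<|R|$. Applying Lemma 3(c) backwards around $R$, we get $\sigma^d(\mu)=\overline\mu$ for all $\mu\in R$. So $|R|=2d$, and $d$ is odd because signs alternate. Each $-e_i$ is exposed, so $e_i^r\in P$. In particular $e_i^r$ is not free, and the $d$ underlying edges are distinct. If $\sigma(\nu)=\mu\in R$, then $\nu$ is complementary to the predecessor of $\overline\mu$ on $R$, so $\nu\in R$.

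(b) If some $e_i$ were not free in the smaller trap, then by (T) all literals of $R$ would hold throughout that trap. This is impossible. So they all remain free, and Lemma 3(a),(b) show that they still form a cycle of $\sigma$.

(c) We use the usual counting argument for size-monotone choice functions (cf. [7, 8]). Suppose that $F(Y)=Y$, and put
$$A_1=(P\cup Y)\cap(Q\cap Y)^r,\qquad A_2=(P\cap Y)\cap(Q\cup Y)^r.$$
Since $F$ reverses inclusion, $\mathrm{Ch}(P\cup Y)\subseteq A_1\subseteq \mathrm{Ch}(Q\cap Y)^r$ and $\mathrm{Ch}(Q\cup Y)^r\subseteq A_2$. As $Q\cap Y\subseteq P\cup Y$, size monotonicity gives
$$\mathrm{Ch}(P\cup Y)=A_1=\mathrm{Ch}(Q\cap Y)^r.\tag{2}$$
It also gives $|A_1|\ge|P\cap Q^r|$ and $|A_2|\ge|Y\cap Y^r|$. The sets $A_1,A_2$ have the same intersection as the sets $P\cap Q^r,\ Y\cap Y^r$, and their union is contained in the union of the latter two. The unions are therefore equal, and so
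$$P\cap Q^r\subseteq A_1\cup A_2\subseteq Y\cup Y^r.\tag{3}$$

Let $e=e_i$ and $f=e_{i+1}$, and note that $f^r\in P\cap Q^r$. Suppose first that $e\in Y$. Then $P+e\subseteq P\cup Y$, so $f\notin F(P\cup Y)$. By (2), $f^r\notin A_1$, which means $f\notin Y$.

Suppose next that neither $e$ nor $f$ is in $Y$. By (3), $f^r\in Q\cap Y$. Since $Q\cap Y\subseteq Q-e$, we also have $f\in F(Q\cap Y)$. By (2), $f\in A_1\subseteq P\cup Y$, a contradiction.

Thus exactly one of $e_i,e_{i+1}$ is in $Y$ for every $i$. This is impossible for odd $d$, and Lemma 1 finishes the proof. □

A literal is *live* if it is exposed and lies on no ring. By Lemma 4(a), $\sigma$ maps live literals to live literals, and if $-e$ is live then so is $+e$. A tight trap with no live literal is *final*. Our goal is to bring the state into a final trap, for the following reason.

**Lemma 5.** *Let $B=[P,Q]$ be a final trap. If the market is solvable, then $B$ consists of one fixed point of $F$. Otherwise $B$ has a ring, and every edge outside the rings is mutual in all states of $B$ or in none.*

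*Proof.* If there is no ring, then $P=Q$ by Lemma 3(d), and this state is a fixed point. By Lemmas 1 and 4(c), this happens exactly when the market is solvable. If an edge is mutual in some but not all states of $B$, then both of its arcs are in $Q$ and one of them is free. The positive literal on that arc is exposed, so it lies on a ring. □

For roommates, a final trap gives a *stable partition* [18]. This is a permutation of the agents in which everyone likes its successor at least as much as its predecessor, and no two neighbors prefer each other to their predecessors. (An agent ranks itself last.) Indeed, by Lemma 2(a), the arcs of $P\cap Q^r$ form a permutation of the agents they cover, and we fix the other agents. The successor of a covered agent $u$ is the best member of $Q(u)$, and its predecessor is the best member of $P(u)$. If two neighbors preferred each other to their predecessors, both arcs between them would be free. Their positive literals would then be exposed and on no ring, which is impossible. The cycles of length at least three are exactly the trails of the rings, reversed.

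### 3.3 Chains

A *chain* of a tight trap is a sequence $\lambda_1,\dots,\lambda_L$ of distinct live literals with $\lambda_{i+1}=\sigma(\lambda_i)$. Signs alternate, so $L\le 2K+1$.

A literal is *dead* in a tight trap if it is not free, or lies on a ring, or has the form $+e$ with $e^r\notin Q$. Consider passing to a smaller tight trap. By the definitions and Lemma 4(b), a dead literal stays dead, and a live literal either stays live or dies.

**Lemma 6.** *Let $B'\subseteq B$ be tight traps. The literals of a chain of $B$ that are live in $B'$ are consecutive, and they form a chain of $B'$.*

*Proof.* Let $\lambda_i$ and $\lambda_k$ be live in $B'$, with $i<k$. Start from a state of $B'$ that satisfies $\lambda_i$, and apply $F$ repeatedly. This shows that each of $\lambda_i,\dots,\lambda_k$ holds somewhere in $B'$. None holds throughout $B'$, since otherwise $\lambda_k$ would, by (T). So all are free. By Lemma 3, they are exposed and each is the image of the previous one under $\sigma$. Since $\lambda_i$ is live, all are live. □

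We follow the dynamics by means of an *observer*, which exists only in the analysis. It keeps a trap $B$ containing the current state, and a list $\Gamma$ of literals that are true in that state. The list is empty or is a chain of the last tight trap that the observer held. Whenever $B$ is tight, the observer performs the following *cleanup*, which takes no time.

1. Delete from $\Gamma$ all literals that are not live. By Lemma 6, the rest form a chain $\lambda_1,\dots,\lambda_L$ of $B$, possibly empty.
2. If $L>0$ and $\sigma(\lambda_L)=\lambda_i$ for some $i$, impose $\lambda_i,\dots,\lambda_L$ on $B$ and delete them from $\Gamma$. In that case, repeat the cleanup if the new $B$ is tight.

The box produced in Step 2 contains the current state. It is a trap, because each imposed literal is forced by another imposed literal.

After the cleanup, the observer has a *target*. If $B$ is not tight, this is the first due literal. If $B$ is tight and $\Gamma$ is nonempty, it is $\sigma(\lambda_L)$, which is not in $\Gamma$. The definitions give three facts.

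- **(O1)** If the arc of the target is updated, the target becomes true. The observer can then take a *step*. A *settling step* imposes a due target on $B$, and an *extending step* appends the target to $\Gamma$.
- **(O2)** Every update keeps all literals of $\Gamma$ true except possibly the first, since each of the others is forced by its predecessor. The first stays true if its arc is not updated.
- **(O3)** A literal deleted in a cleanup is dead in all later tight traps, so it never enters $\Gamma$ again.

## 4 Timing the Best Responses

### 4.1 Easy Example

We first show how fast any schedule can hope to be.

**Proposition 7.** *Let $k\ge2$ and $2k\le m\le k(k+1)$. There is a marriage instance with $2k+1$ agents and $m$ edges, and an initial state, from which every sequence of updates needs at least $m$ rounds before the mutual edges form a stable matching.*

*Proof.* For $0\le t<m$, let edge $t$ join man $t\bmod(k+1)$ and woman $t\bmod k$. These edges are distinct. Men prefer smaller indices and women prefer larger ones. Let $X_{a,b}$ be the state in which men offer along the edges $t<a$ and women along the edges $t\ge b$. For $k\le a\le m$ and $b\ge0$,
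$$F(X_{a,b})=X_{\min\{b+k+1,\,m\},\ a-k}.$$
The iterates of $X_{k,0}$ are therefore $X_{k,0},X_{k+1,0},X_{k+1,1},\dots,X_{m,m-k}$. Consecutive states differ in one arc, so every schedule must visit all of them. This takes at least $2(m-k)\ge m$ rounds. For $a<m$, edge $a$ blocks the mutual edges of $X_{a,a-k}$, and in $X_{a+1,a-k}$ one woman has two mutual edges. □

### 4.2 Harder Example

Place agents $u_1,\dots,u_n$ on a cycle, where $n\ge4$ is even, and let $u_i$ prefer $u_{i+1}$ to $u_{i-1}$. Let everyone offer to its first choice; these offers are never withdrawn. Let $x_i=1$ if $u_i$ also offers to $u_{i-1}$. The best response is $x_i\leftarrow1-x_{i+1}$. With $y_i=(x_i+i)\bmod 2$, it becomes $y_i\leftarrow y_{i+1}$. The fixed points are the two constant vectors $y$.

Start with an interval of $n/2$ ones. If all arcs are updated in every round, the interval rotates forever. If one uniformly random agent updates its arcs at a time, the length of the interval is a fair random walk that moves with probability $2/n$. It needs $n^2/4$ moves on average, hence $n^3/8$ activations. That is a quadratic number of activations per agent, although $m=n$.

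On the other hand, if a single $y_i$ is held for $n$ rounds while all the others are updated, its value spreads around the cycle and the process stops. Rare long delays thus do better than frequent short ones. The right length is unknown and changes during the process, so our schedule tries all lengths.

### 4.3 The Algorithm

**Algorithm** *SlowOffers*

Input: A market and an arbitrary state

For each *stage* $t=1,2,3,\dots$, and for each power of two $s$ that divides $t$, run the following *phase of scale $s$*.

1. Each agent marks each of its outgoing arcs as *slow*, independently with probability $1/s$.
2. Run $2s$ rounds. Slow arcs are updated only in rounds $s$ and $2s$. All other arcs are updated in every round.

For a tight trap $B$, let $D(B)$ be the number of dead literals, and let $\ell(B)$ be the length of a longest chain. Our potential is
$$\Psi(B)=2D(B)+\ell(B).$$
There are $4m$ literals and none is both live and dead, so $0\le\Psi(B)\le8m$.

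**Lemma 8.** *Let $B$ be a tight trap that is not final, let $\ell=\ell(B)$, and let $s$ be the power of two with $10\ell\le s<20\ell$. From any state in $B$, with probability at least $1/240$, a phase of scale $s$ ends in a trap $B'\subseteq B$ with $\Psi(B'^*)\ge\Psi(B)+\ell/4$.*

*Proof.* Take a longest chain $\mu_1,\dots,\mu_\ell$, and note that $\ell\ge2$. An arc $e$ is a *candidate* if $-e=\mu_i$ for some $i$ with $\ell/4\le i\le3\ell/4+1$. This range contains at least $\lfloor \ell/2\rfloor+1$ indices and signs alternate, so the number of candidates is between $\ell/6$ and $\ell$.

Fix a candidate $e$. Both of its literals are live. Let $\lambda$ be the one that is true at the start of the phase. We first describe what happens if $e$ is slow and the other arcs needed by the observer are not.

*The runs.* The observer starts with $B$ and $\Gamma=(\lambda)$. By (O1) and (O2), it can take one step in each round. This *run* stops as soon as one of the following holds after a cleanup, with priority in the order listed.

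- (A) The initial literal has been deleted.
- (B) The run has taken $2\ell$ steps.
- (C) The target is a literal on $e$.

Consider case (C). By Lemma 2(b), the target is not a due literal. So the current trap $B_1$ is tight, the target is $\overline\lambda$, and $B_1$ has a chain from $\lambda$ to $\overline\lambda$. The observer waits until round $s$. By (O2), $\Gamma$ stays true until that round, so the update of $e$ makes $\overline\lambda$ true. The observer then starts a second run with $B_1$ and $\Gamma=(\overline\lambda)$. It ends before round $2s$.

The second run cannot stop in case (C). If it did, in a tight trap $B_2$, then $B_2$ would have a chain from $\overline\lambda$ to $\lambda$. Both ends of the first chain would be live in $B_2$, so it too would be a chain of $B_2$, by Lemma 6. Then $\lambda$ would lie on a ring, although it is live.

Hence the last run stops in case (A) or (B). Let $B'$ be the trap at that moment. The state stays in $B'$ from then on. Put
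$$\Delta=D(B'^*)-D(B),\qquad \ell'=\ell(B'^*).$$
We must show that $2\Delta+\ell'-\ell\ge\ell/4$.

*Case (A).* A literal on $e$ is dead in $B'^*$. Since $e^r$ is present throughout $B$, the arc $e$ is no longer free or lies on a ring. Either way, $\mu_i=-e$ is dead. By Lemma 6, either all of $\mu_1,\dots,\mu_i$ or all of $\mu_i,\dots,\mu_\ell$ are dead. So $\Delta\ge\ell/4$. The same lemma gives $\ell'\ge\ell-\Delta$, and hence $2\Delta+\ell'-\ell\ge\Delta\ge\ell/4$.

*Case (B).* Suppose that the last run took $a$ settling steps and $b$ extending steps, so $a+b=2\ell$. Each settling step fixes a different arc $f$. This arc is free in $B$, and by Lemma 4(b) it is on no ring of $B$. Thus $-f$ is dead in $B'^*$ but not in $B$, and $a\le\Delta$.

The $b$ appended literals are distinct by (O3). Each was live when it was appended, so none is dead in $B$. In $B'^*$, those deleted in cleanups are dead. Among those left in $\Gamma$, the ones that are not dead form a chain, by Lemma 6. Thus $b\le\Delta+\ell'$. Adding the two bounds gives $2\Delta+\ell'\ge2\ell$, which is enough.

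*The probability.* The runs described above are determined by $B$, $e$ and $\lambda$. Their steps use at most $4\ell$ arcs, all different from $e$. Let $\mathcal E_e$ be the event that $e$ is slow, while these arcs and all other candidates are not. On this event the runs proceed as described, whichever other arcs are slow. We have
$$\Pr[\mathcal E_e]\ge\frac1s\Bigl(1-\frac{5\ell}s\Bigr)\ge\frac1{40\ell}.$$
The events $\mathcal E_e$ are disjoint, and there are at least $\ell/6$ of them. □

**Theorem 9.** *In any market with substitutable and size-monotone choice functions, and from any initial state,* SlowOffers *enters a final trap within $O(m\log m)$ expected rounds. If the market is solvable, the state then never changes again, and its mutual edges form a stable matching. Otherwise, only the edges of the rings, which are edge-disjoint closed trails of odd length, can still change between mutual and non-mutual.*

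*Proof.* We maintain a trap $B$ containing the state, beginning with the set of all states. While $B$ is not final, we make *attempts*. An attempt uses one phase, whose scale depends only on $B$.

If $B$ is tight, we use the scale and the success event of Lemma 8. On success we replace $B$ by $B'$.

If $B$ is not tight, let $r$ be the number of literals imposed in passing to $B^*$, and use the power of two with $2r\le s<4r$. With probability at least $1/2$, none of their $r$ arcs is slow. In that case the state is in $B^*$ after $r$ rounds, by (O1). We call this a success and replace $B$ by $B^*$.

After a failure we keep $B$. Since $B$ is a trap, neither failures nor the phases that we ignore can undo any progress.

The values of $r$ in successful attempts sum to at most $2m$. By Lemma 8, the values of $\ell$ in successful attempts sum to at most $32m$. So the scales of all successful attempts sum to at most $8m+640m=648m$. The scale of an attempt is determined before it starts, and the attempt succeeds with conditional probability at least $1/240$. Therefore the expected sum of the scales of all attempts is at most $cm$, where $c=240\cdot648$.

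After stage $t$, a phase of scale $s$ occurs by stage $t+s$. Hence the stage $\tau$ in which the state first lies in a final trap satisfies $\mathbb E[\tau]\le cm$. The same argument applies from any state and any starting stage. Repeated use of Markov's inequality gives $\Pr[\tau>2cmk]\le2^{-k}$ for all integers $k\ge1$.

The number of rounds in the first $t$ stages is
$$\sum_{s=1,2,4,\dots}2s\lfloor t/s\rfloor\le2t(1+\log_2t).$$
Together with the tail bound, this gives $O(m\log m)$ expected rounds. The remaining claims follow from Lemmas 1, 4(a) and 5. □

### 4.4 Without a Clock

Finally, consider the process that repeatedly *activates* a uniformly random agent, which updates all its outgoing arcs. The agents now need no counter. As in Papadimitriou's algorithm for 2-SAT [15], the analysis rests on a fair random walk. Here the walk is the length of the observer's list, rather than the distance to a solution.

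**Theorem 10.** *In any market with substitutable and size-monotone choice functions, and from any initial state, uniformly random activation enters a final trap within $O(nKm)$ expected activations. In particular, it solves a solvable roommate instance in $O(n^2m)$ expected activations.*

*Proof.* The *owner* of a literal is the agent at which its arc starts. If the activated agent owns the first literal of $\Gamma$, the observer drops that literal. If it owns the target, the observer takes a step. Both can happen at once. If after the cleanup $B$ is tight but not final, and $\Gamma$ is empty, the observer *restarts* with one true live literal. Such a literal exists: signs alternate under $\sigma$, so some $-e$ is live, and then $+e$ is live too.

Stop when $B$ is final or after $N$ activations. All bounds below are independent of $N$, so we may let $N\to\infty$ at the end. Let $L$ be the length of $\Gamma$, so that $L\le\Lambda:=2K+1$.

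There are at most $2m$ settling steps. Hence the expected number of activations at which $B$ is not tight is at most $2mn$. Each of them drops a literal with probability at most $1/n$. By (O3), cleanups delete at most $4m$ literals in total. The number $Z$ of literals lost in these two ways therefore satisfies $\mathbb E[Z]\le6m$.

Now consider an activation at which $B$ is tight. If the first literal and the target have different owners, $L$ moves up or down by one, each with probability $1/n$. If they have the same owner, then with probability $1/n$ both ends advance; we call this move a *shift*. Let $U^+$, $U^-$ and $J$ count the up moves, down moves and restarts.

At the end, $L=J+U^+-U^--Z$. Since $\mathbb E[U^+]=\mathbb E[U^-]$, we get $\mathbb E[J]\le\Lambda+6m$. Next consider $L^2$. An up or down move increases it by one on average, a restart increases it, and each literal counted by $Z$ decreases it by at most $2\Lambda$. Hence
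$$\mathbb E[U^++U^-]\le\Lambda^2+12\Lambda m.$$

It remains to count the shifts. An *epoch* is a maximal period with the same tight trap and no restart. There are at most $J+2m+1$ epochs. Within an epoch, the first literal and the target advance along one orbit of $\sigma$, which has at most $\Lambda$ distinct literals.

Suppose that at a shift the two lie on different arcs. The graph is simple, so these arcs end at different agents. By Lemma 3(a), the owners differ after the shift, and the next move of the epoch is not a shift. The number of such shifts is at most $U^++U^-$ plus the number of epochs.

Otherwise the two literals are complementary. Once the first literal has advanced $\Lambda$ times in an epoch, both lie on the cycle of the orbit, and this cycle is not a ring. So there are at most $\Lambda$ such shifts per epoch.

The expected number of moves is thus $O(\Lambda(\Lambda+m))=O(Km)$. Each activation at which $B$ is tight is a move with probability at least $1/n$, and the theorem follows. □

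By Sec. 4.2, the bound of Theorem 10 is tight for roommate instances with $m=n$.

## 5 Final Remarks

Two questions remain. The first is whether the logarithmic gap between Proposition 7 and Theorem 9 can be closed. In our proof it arises only because the schedule does not know which scale is needed.

The second is whether a nearly linear bound is possible without a common round counter. A natural candidate lets each offer be revised after independent heavy-tailed waiting times. Lemma 8 does not cover this schedule, since it needs the slow arcs to be chosen independently of the state at the start of a phase.
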